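# PFGM++ Has a Sweet Spot: The Sampling Cost of the Augmented Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

PFGM++ is a family of generative models for $N$-dimensional data, indexed by an augmented dimension $D$, with diffusion models at $D=\infty$. Its authors predicted that an intermediate $D$ is best. We prove this for the number of function evaluations (NFE). The data are random point clouds with unknown weights. The sampler can be any algorithm, and it sees only a learned field whose excess loss is at most $\varepsilon^2$ at each noise level. For clouds whose log-weights differ by at most $\sqrt N$, the optimal NFE is, up to logarithmic factors,

$$\sqrt d+\frac{\varepsilon^2N}{\sqrt d},\qquad d=\frac{ND}{N+D},$$

for every $D\in[3,\infty]$. The minimum lies at $D\approx\varepsilon^2N$. When $\varepsilon=N^{-1/4}$, the choice $D=\sqrt N$ needs about $N^{1/4}$ evaluations, while bounded $D$ and diffusion both need about $N^{1/2}$. When $\varepsilon\le N^{-1/2}$, bounded $D$ needs only polylogarithmically many evaluations, on data for which every diffusion sampler needs about $\sqrt N$ at any fixed polynomial accuracy.

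## 1 Introduction

Diffusion models (Song et al., 2021; Karras et al., 2022) and Poisson flow generative models (Xu et al., 2022) produce a sample by evaluating a learned vector field many times. Xu et al. (2023) placed both in one family, PFGM++, by treating the data as electric charges in a space with $D$ extra dimensions. They argued that a small $D$ tolerates a mismatch between a point and its nominal noise level (*robustness*), while a large $D$ makes learning easier (*rigidity*). They expected a sweet spot in between, and their image experiments support this.

Experiments with one solver leave a basic question open. Is a finite $D$ inherently better, or could a better diffusion sampler close the gap? The answer requires lower bounds against all samplers, both at $D=\infty$ and at small $D$, and an algorithm that beats these bounds in between.

We supply both for random point clouds, a continuous version of the random codebooks behind the known lower bounds for diffusion sampling. Table 1 shows the outcome. The best $D$ depends on how well the field has been learned.

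| Field error | $D=3$ | $D=\sqrt N$ | $D=\infty$ (diffusion) |
|---|---|---|---|
| $\varepsilon=N^{-1/2}$ | $\mathbf 1$ | $N^{1/4}$ | $N^{1/2}$ |
| $\varepsilon=N^{-1/4}$ | $N^{1/2}$ | $\mathbf{N^{1/4}}$ | $N^{1/2}$ |
| $\varepsilon=(\log N)^{-7}$ | $N$ | $N^{3/4}$ | $\mathbf{N^{1/2}}$ |

*Table 1. Optimal NFE on one fixed class of data. Each entry is both an upper and a lower bound, up to logarithmic factors.*

The paper makes four contributions. **(1)** We prove a lower bound for every $D\in[3,\infty]$, with one term for robustness and one for rigidity (Sec 4). **(2)** We give an explicit sampler that matches it using only the standard PFGM++ network (Sec 5). **(3)** We locate the sweet spot and obtain a separation of polylogarithmic versus polynomial NFE between PFGM++ and diffusion (Sec 6.1). **(4)** We show that the advantage fades when the data lie in a subspace of large codimension (Sec 6.2).

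## 2 Background and Related Works

**PFGM++.** The perturbation kernel of Xu et al. (2023) is proportional to $(|x-y|^2+r^2)^{-(N+D)/2}$. Under their alignment $r=\sigma\sqrt D$, it is the law of $y+\sigma Z$, where

$$Z=G\big/\sqrt{\chi^2_D/D},\qquad G\sim\mathcal N(0,I_N),$$

with $G$ and $\chi_D^2$ independent. For $D=\infty$ we put $Z=G$. Let $K_\sigma$ be the density of $\sigma Z$, and let $p_\sigma=p*K_\sigma$ for a data distribution $p$. At level $\sigma$ the training loss is $\mathbb E|f(Y+\sigma Z,\sigma)-Z|^2$ with $Y\sim p$. Its minimizer is the normalized electric field

$$f^*(x,\sigma)=\mathbb E[Z\mid Y+\sigma Z=x].$$

At $D=\infty$ this is $-\sigma\nabla\log p_\sigma$. The regression target has finite variance only for $D>2$, and we assume $D\ge3$ throughout.

**Query Complexity of Diffusion.** Xun and Price (2026) proved that diffusion sampling needs $\tilde\Omega(\sqrt N)$ queries, by hiding the size of a random codebook. Wang and Zhang (2026) and Chen et al. (2026) then found the worst-case complexity, $\tilde\Theta(\sqrt N+\varepsilon^2N)$ at constant output accuracy. Their lower bounds also hide codewords whose likelihood ratio is below a cutoff. Our lower bound uses both devices. Chen and Wang (2026) sample random empirical measures by first locating a critical window of noise levels, and use the width of that window to separate masked diffusion from Gaussian and uniform diffusion. Our sampler also starts by locating a window. In their setting the faster models still need about $\sqrt N$ queries.

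**Heavy-Tailed Noise.** The PFGM++ kernel is a Student-$t$ law, also used by Pandey et al. (2024). Guan et al. (2025) and Zhou et al. (2026) prove convergence of Euler samplers with such sources, and Cherkaoui et al. (2026) study a trade-off between initialization and training error. Kadkhodaie et al. (2026) analyze denoisers that infer the noise level from low-dimensional data. Our gain arises in the opposite regime, where a typical input does not reveal its noise level. We know of no earlier matching bounds in $D$, and no earlier proof that a finite $D$ beats every diffusion sampler.

## 3 Sampling Cost as a Function of $D$

Fix $A\ge1$, and write

$$\ell=\log N,\qquad d=\frac{ND}{N+D},$$

with $d=N$ when $D=\infty$. Thus $d$ is within a factor of two of $\min(N,D)$. We assume that $N$ is large and that $\varepsilon\ge N^{-A}$. Constants $c,C$ depend only on $A$, and all $o(1)$ terms are uniform in the other parameters.

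### 3.1 Data, learned fields and samplers

Let $\mathbb B\subset\mathbb R^N$ be the centered ball of radius $S=N^{6A+16}$, and let $\lambda=1/\mathrm{vol}(\mathbb B)$. A **cloud** is a distribution $p=\sum_{j=1}^np_j\delta_{y_j}$ with deterministic weights and with atoms $y_j$ drawn independently and uniformly from $\mathbb B$. A ball of radius $\rho_j=Sp_j^{1/N}$ has a fraction $p_j$ of the volume of $\mathbb B$. We fix the scale by requiring

$$\theta_j:=\log(\rho_j/\sqrt N)\in[0,1/\ell]\quad\text{for all }j.$$

The weights are otherwise arbitrary. Their **spread** $\log(\max_jp_j/\min_jp_j)$ is at most $N/\ell$. This class of data does not depend on $D$ or $\varepsilon$.

A Borel field $f$ is **$\varepsilon$-accurate** if its excess loss is at most $\varepsilon^2$ at every level:

$$\mathbb E_{x\sim p_\sigma}|f(x,\sigma)-f^*(x,\sigma)|^2\le\varepsilon^2\qquad\text{for all }\sigma>0.$$

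For $D=\infty$ this is the per-level assumption of Chen et al. (2026).

A **sampler** is a randomized algorithm that knows $N,A,D,\varepsilon$ and a bound $V$ on the spread. It learns about the cloud only by evaluating $f$ at adaptively chosen pairs $(x,\sigma)$. Its target is the early-stopped law $\bar p=p*\mathcal N(0,\gamma^2I)$, with $\gamma=1/10$. Its **error** is the total variation distance from its output law to $\bar p$, computed for the realized cloud and then averaged over the atoms.

Let $Q(D,\varepsilon,V)$ be the smallest number of evaluations with which some sampler has error at most $1/10$. This must hold for all weights of spread at most $V$ and for every measurable assignment of an $\varepsilon$-accurate field to the cloud.

**Theorem 1.** *For $D\in[3,\infty]$, $N^{-A}\le\varepsilon\le\ell^{-7}$ and $0\le V\le N/\ell$,*

$$\frac{c}{\ell^2}\Big(\sqrt d+\frac{\varepsilon^2N}{\sqrt d}\Big)\ \le\ Q(D,\varepsilon,V)\ \le\ C\ell^{12}\Big(\sqrt d+\frac{\varepsilon^2N}{\sqrt d}+\varepsilon^2V\Big).$$

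*If $V\le\sqrt N$, the two sides agree up to logarithmic factors for every $D$.*

The two inequalities are Theorems 2 and 3 below. The last statement holds because $\sqrt N\le N/\sqrt d$.

### 3.2 The field of a cloud

Let $h$ be the density of the log-radius $U=\log(|Z|/\sqrt N)$. It has width about $1/\sqrt d$ and height about $\sqrt d$ (Lemma 1). For a query $(x,\sigma)$ and an atom $j$, define

$$u_j=\log\frac{|x-y_j|}{\sigma\sqrt N},\qquad t_j=N\log\frac{\rho_j}{|x-y_j|},\qquad a_j=\frac{p_jK_\sigma(x-y_j)}{\lambda}.$$

We call $t_j$ the **depth** of atom $j$. By a union bound, a fixed $x$ has an atom of depth at least $t$ with probability at most $e^{-t}$. In polar coordinates, $K_\sigma(x-y_j)$ equals $h(u_j)/N$ divided by the volume of a ball of radius $|x-y_j|$. Hence

$$a_j=\frac{e^{t_j}h(u_j)}N,\qquad p_\sigma(x)=\lambda\sum_ja_j,\qquad \sigma f^*(x,\sigma)=\frac{\sum_ja_j(x-y_j)}{\sum_ja_j}.\tag{1}$$

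Equation (1) suggests the trade-off. With equal weights, the atom nearest to a random point has depth of order one. It affects the field only when $\log\sigma$ is within about $1/\sqrt d$ of $\theta_j$, so a small $D$ widens the range of useful levels. Within that range its posterior weight is about $\sqrt d/N$, so it contributes about $\sqrt{d/N}$ to $f^*$. A small $D$ therefore also weakens the signal that must stand out from the error $\varepsilon$.

## 4 Lower Bounds for Every Sampler

**Theorem 2.** *Let $D\in[3,\infty]$ and $N^{-A}\le\varepsilon\le1$. Suppose a sampler makes at most $c\ell^{-2}(\sqrt d+\varepsilon^2N/\sqrt d)$ evaluations. Then for some number of equally weighted atoms and some assignment of $\varepsilon$-accurate fields, its error is at least $0.9$.*

*Proof sketch.* We choose the number of atoms at random, so that a given level lies in the useful range with probability $\tilde O(1/\sqrt d)$. Outside this range, an accurate field can ignore the cloud at almost every point. Inside it, ignoring the cloud unless some atom has depth at least $t$ costs excess loss $O(e^td/N)$. We can therefore take $e^t\asymp\varepsilon^2N/d$ whenever this exceeds one. An informative query must hit both the range and a deep atom, and the two probabilities multiply. ∎

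The full proof is in Appendix A.2.

## 5 A Matching Sampler

The sampler does not integrate the PFGM++ ODE. It looks for a random point at which one atom dominates the field, and then descends to that atom.

Put $\delta=1/100$, and choose a constant $\Lambda\ge1$ with $\mathbb P(|U|>\Lambda/\sqrt d)\le\delta$. Set

$$W=\frac VN+\frac{2\Lambda}{\sqrt d},\qquad M=\ell^{11}\big(\sqrt d+\varepsilon^2NW\big),\qquad \tau=\frac M{\sqrt N}.$$

A **probe** is a pair $(s,x)$, queried at level $\sigma=e^s$. It **fires** if $|\sigma f(x,\sigma)|\ge\tau$. Let $\mu=M\lambda\,ds\,dx$.

**Algorithm 1.**

1. **Locate.** Cover $[-W,1+W]$ by consecutive blocks of length $W$. Put $q=\lceil100\ell\rceil$. Query a Poisson process of probes of intensity $q\mu$, with $s$ in these blocks and $x\in\mathbb B$. Select the highest block in which at least $q/2$ probes fire, and let $s_0$ be its upper endpoint plus $W$.
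2. **Select.** Query a fresh Poisson process of intensity $\mu$ on $[s_0-3W,s_0]\times\mathbb B$. Let $(\log\sigma_0,x_0)$ be the firing probe with the highest level.
3. **Descend.** Put $\hat R_0=\sigma_0\sqrt N$ and $T_k=2^k\ell^2$. Let $k_*$ be the first index with $T_{k_*}>N/\ell$. For $k=0,\dots,k_*-1$, draw $\eta_k$ uniformly from $[T_k/\sqrt N,2T_k/\sqrt N]$, $\xi_k$ uniformly from $[0,1]$, and $g_k\sim\mathcal N(0,I)$. With $e_k$ the direction of $f(x_k,\sigma_k)$, set
$$x_{k+1}=x_k-\eta_ke_k+\sqrt{T_k/N}\,g_k,$$
$$\hat R_{k+1}=\sqrt{(\hat R_k-\eta_k)^2+T_k},\qquad \sigma_{k+1}=\hat R_{k+1}e^{\xi_k/\sqrt d}/\sqrt N.$$
4. **Output** $x_{k_*}-\sigma_{k_*}f(x_{k_*},\sigma_{k_*})+\gamma g$, where $g\sim\mathcal N(0,I)$.

The algorithm outputs $0$ if no block or probe qualifies, or if either Poisson process has more than twice its expected size. The zero vector is assigned an arbitrary fixed direction.

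**Theorem 3.** *Under the assumptions of Theorem 1, Algorithm 1 makes at most $C\ell^{12}(\sqrt d+\varepsilon^2N/\sqrt d+\varepsilon^2V)$ evaluations and has error at most $3\delta+o(1)$.*

*Proof sketch.* Let $F$ be the distribution function of $\theta_J-U$, where the index $J$ has law $(p_j)$ and is independent of $U$. At a random point, the denominator in (1) is close to $F(s)$. Atom $j$ therefore causes firings at rate $p_jh(\theta_j-s)/F(s)$, and nothing fires above level $s$ with probability $F(s)$. The unknown $F$ cancels, so the highest firing belongs to atom $j$ with probability $p_j$. During the descent, the injected noise masks the error in each direction $e_k$. ∎

The full proof is in Appendix A.3. It works for any smaller constant $\delta$, with constants depending on $\delta$. Selecting the top point of a Poisson process is familiar from Maddison et al. (2014) and Li and El Gamal (2018), where densities can be evaluated. Here the firing rule supplies the rates. Masking field error by Gaussian noise is standard in the analysis of diffusion samplers (Chen et al., 2023).

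## 6 Where Robustness and Rigidity Balance

### 6.1 The optimal $D$

The following statements are immediate from Theorem 1.

**Corollary 4.** *Let $\varepsilon=N^{-a}$.*

1. *Suppose $0<a<1/2$ and $V\le\sqrt N$. Then $D^*=\varepsilon^2N$ is optimal up to logarithmic factors, with cost $\tilde\Theta(N^{1/2-a})$. Diffusion costs $\tilde\Theta(N^{1/2})$ and every bounded $D$ costs $\tilde\Theta(N^{1-2a})$. Both are polynomially worse.*
2. *Suppose $1/2\le a\le A$, and let the spread be arbitrary. Then $D=3$ costs $O(\ell^{12})$, while diffusion costs $\Omega(\sqrt N/\ell^2)$.*

At $D^*$ the signal $\sqrt{d/N}$ at a random point is comparable to $\varepsilon$. The sweet spot is thus the smallest $D$ at which this signal is still visible above the training error.

### 6.2 Data in a subspace

Each direction in which the data do not vary acts as one more augmented dimension.

**Proposition 5.** *Let $k\le N/2$ and $2(N-k)^{-A}\le\varepsilon\le1$. Place the clouds of dimension $N-k$ in $\mathbb R^{N-k}\times\{0\}\subset\mathbb R^N$. Sampling them from an $\varepsilon$-accurate field takes $\tilde\Omega(\sqrt{\min(N,D+k)})$ evaluations.*

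The proof is in Appendix A.4. Taking $k=\lfloor N/2\rfloor$ shows that no $D$ removes the $\sqrt N$ barrier for all data. Some restriction on the data is therefore necessary in Corollary 4.

## 7 Conclusion and Future Directions

On random clouds, robustness and rigidity appear as the two terms of a tight complexity bound. The optimal augmented dimension can lie strictly inside the family, and no diffusion sampler can match it.

The result has limits. It concerns NFE under worst-case field errors of a given size, and does not model how training produces those errors. It makes no prediction about FID or about the usual ODE solver, and its logarithmic factors are too large for practical dimensions. As in Xun and Price (2026), we count the cost of one sample from a new distribution, and the search for the useful levels can be shared among later samples. Natural next steps are to find which properties of general data determine the best $D$, and whether a solver close to the PFGM++ ODE attains the same cost.

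# Appendix

## A Proofs

### A.1 Two lemmas

Write $H(u)=\mathbb P(U>u)$ and $u_+=\max(u,0)$. Since $D\ge3$ and $N$ is large, $\sqrt d\ge1.7$.

**Lemma 1.** *The density $h$ is log-concave and satisfies the following.*

- **(a)** *$h(u)\le\sqrt d\,\min\{1,e^{3-1.5\sqrt d|u|}\}$.*
- **(b)** *For each $b>0$ there is $c_b>0$ with $h(u)\ge c_b\sqrt d$ whenever $|u|\le b/\sqrt d$.*
- **(c)** *$h(u)^2e^{2u_+}\le CdH(u)$ and $\mathbb E[e^{2U};U>u]\le Ce^{2u_+}H(u)$.*

*Proof.* For finite $D$ we have $h(u)\propto e^{Nu}(1+Ne^{2u}/D)^{-(N+D)/2}$. Hence

$$\varphi(u):=-(\log h)'(u)=\frac{d\,(e^{2u}-1)}{1+\frac N{N+D}(e^{2u}-1)}.$$

This formula also holds for $D=\infty$. The function $\varphi$ is increasing, vanishes at $0$, and satisfies

$$d(1-e^{-2|u|})\le|\varphi(u)|\le d(e^{2|u|}-1).\tag{2}$$

For finite $D$, let $B\sim\mathrm{Beta}(N/2,D/2)$ be defined by $e^{2U}=\frac DN\frac B{1-B}$. Then $\varphi(U)=(N+D)B-N$, so

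$$\mathbb E\varphi(U)^2=\frac{2ND}{N+D+2}\le2d,\qquad \mathbb Ee^{2U}=\frac D{D-2}\le3.$$

Tilting by $e^{2U}$ changes the law of $B$ to $\mathrm{Beta}(N/2+1,D/2-1)$. Under that law $\varphi(U)$ has mean $2$ and variance at most $4d$. Thus $\mathbb E[\varphi(U)^2e^{2U}]\le Cd$. For $D=\infty$ the same bounds follow from $\varphi(U)=\chi_N^2-N$, since the tilt changes $\chi_N^2$ to $\chi^2_{N+2}$.

(a) We have $2h(0)=\mathbb E|\varphi(U)|\le\sqrt{2d}$. For $|u|\ge2/\sqrt d$, (2) gives $|\varphi(u)|\ge d(1-e^{-4/\sqrt d})\ge1.5\sqrt d$. Therefore $h(u)\le h(0)e^{3-1.5\sqrt d|u|}$ for all $u$.

(b) Integrating the last bound gives $h(0)\ge c\sqrt d$. By (2), $\log(h(0)/h(u))\le b^2e^{2b}$ on the stated range. In particular $H(0)\ge c$.

(c) For $u<0$, both claims follow from $H(u)\ge c$. For $u\ge0$, Cauchy–Schwarz gives

$$h(u)e^u\le\mathbb E[\varphi(U)e^U;U>u]\le\sqrt{CdH(u)}.$$

By log-concavity, the law of $U-u$ given $U>u$ is stochastically decreasing in $u$. Hence $\mathbb E[e^{2(U-u)}\mid U>u]\le3/H(0)$. ∎

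Since $1.5\sqrt d\ge2.55$, part (a) gives $\mathbb E|Z|^{5/2}\le CN^{5/4}$. Put $R=N^{4A+10}$ and $\varepsilon_0=N^{-2A-3}\le\varepsilon^2N^{-3}$. Markov's inequality and a volume computation yield

$$\mathbb E[|Z|^2;|Z|>R/N]\le\varepsilon_0,\qquad \mathbb E|Z|^2\cdot\mathbb P(|y_j|>S-2R)\le\varepsilon_0.\tag{3}$$

For fixed $x$ and $\psi\ge0$, the definition of $a_j$ gives

$$\mathbb E[a_j\psi(x-y_j)]\le p_j\,\mathbb E\psi(\sigma Z).\tag{4}$$

Equality holds if $|x|\le S-R$ and $\psi$ vanishes outside the ball of radius $R$.

For weights $b_j\ge0$ and vectors $v_j$, define

$$\Psi=\frac{|\sum_jb_jv_j|^2}{\sum_jb_j},$$

with $0/0=0$. By Cauchy–Schwarz, $\Psi$ is subadditive over disjoint sets of indices. In particular $\Psi\le\sum_jb_j|v_j|^2$.

**Lemma 2.** *Let $(b_j,v_j)_{j\le n}$ be bounded and i.i.d., with $n\ge4$, $\mathbb E[b_jv_j]=0$ and $m=\sum_j\mathbb Eb_j>0$. Then*

$$\mathbb E\Psi\le\frac2m\sum_j\mathbb E[b_j^2|v_j|^2]+\frac{16}{m^2}\Big(\sum_j\mathbb E[b_j|v_j|^2]\Big)\Big(\sum_j\mathbb Eb_j^2\Big).$$

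*If $b_j\le\bar b$, the right side is at most $18\,\bar b\,m^{-1}\sum_j\mathbb E[b_j|v_j|^2]$.*

*Proof.* On $\{\sum b_j\ge m/2\}$, bound the denominator and use the orthogonality of the terms $b_jv_j$. On the complement,

$$\Psi\le\sum_jb_j|v_j|^2\,\mathbf 1\Big\{\sum_{i\ne j}b_i<m/2\Big\}.$$

The $j$th indicator is independent of $(b_j,v_j)$. The sum inside it has mean at least $3m/4$, so Chebyshev's inequality gives the second term. The last claim follows from $b_j^2\le\bar bb_j$. ∎

### A.2 Proof of Theorem 2

**The instance.** With $n$ equal weights, all the $\theta_j$ share one value $\theta$. Every admissible $n$ exceeds $N^N$, so the attainable values of $\theta$ are exponentially dense in $[0,1/\ell]$. Draw $\theta$ uniformly from $N$ attainable values that are at least $1/(2N\ell)$ apart.

Let $\Delta=C_1\ell/\sqrt d$ for a large constant $C_1$. Call a level $\sigma\le N$ *critical* if $|\theta-\log\sigma|\le\Delta$. Any fixed level is critical with probability at most $C\ell^2/\sqrt d$.

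Define a reference field $f_0$ that does not depend on the cloud. For $\sigma\le N$, put $f_0=0$. For $\sigma>N$, let $f_0$ be the exact field of the uniform distribution on $\mathbb B$.

Now define a candidate field $\tilde f$. For $\sigma>N$, put $\tilde f=f_0$. For $\sigma\le N$, put $\tilde f=f^*$ at points where some atom has depth at least $t$, and $\tilde f=0$ elsewhere. The threshold is given by

$$e^t=N^3\ \text{ at noncritical levels},\qquad e^t=c_1\varepsilon^2N/d\ \text{ at critical levels},$$

where $c_1$ is a small constant. If $c_1\varepsilon^2N/d<1$, we instead put $\tilde f=f^*$ everywhere at critical levels. Let $\mathrm{Err}(\sigma)=\mathbb E_{p_\sigma}|\tilde f-f^*|^2$.

**Claim.** *For each fixed $\theta$ and $\sigma$, we have $\mathbb P(\mathrm{Err}(\sigma)>\varepsilon^2)\le CN^{-3}$.*

*Levels $\sigma\le N$.* There is nothing to prove where $\tilde f=f^*$ everywhere, so assume $t\ge0$. Put $v_j=(x-y_j)/\sigma$ and $w=\theta-\log\sigma-t/N$. Then $t_j<t$ exactly when $u_j>w$, and

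$$|v_j|^2=Ne^{2u_j},\qquad a_j=e^te^{-N(u_j-w)}h(u_j)/N.$$

Let $b_j=a_j\mathbf 1\{u_j>w,\ |x-y_j|\le R\}$, and put $\Gamma=\int_{|x|\le S-R}\lambda\Psi\,dx$.

A pair $(x,j)$ with $u_j>w$ that is omitted from $\Gamma$ has $|x-y_j|>R$ or $|y_j|>S-2R$. By (1), subadditivity and (3),

$$\mathrm{Err}(\sigma)\le\Gamma+\Gamma',\qquad \Gamma'\ge0,\qquad\mathbb E\Gamma'\le2\varepsilon_0.$$

It therefore suffices to show that $\mathbb P(\Gamma>\varepsilon^2/2)\le CN^{-3}$.

Fix $|x|\le S-R$. Then $\mathbb E[b_jv_j]=0$ by symmetry, and $m=\mathbb P(U>w,\ \sigma|Z|\le R)$ by (4). Since $\sigma^2Ne^{2w_+}\le N^3$, Lemma 1(c) gives

$$\mathbb P(U>w,\ \sigma|Z|>R)\le CN^3R^{-2}H(w).$$

Hence $m\ge H(w)/2$. There are three cases.

1. Suppose $\theta-\log\sigma>\Delta$. Then $w\ge\Delta/2$. For large $C_1$, Lemma 1(a) gives $\mathbb E\Gamma\le N\mathbb E[e^{2U};U>w]\le\varepsilon_0$. Markov's inequality finishes this case.

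2. Suppose $\theta-\log\sigma<-\Delta$. The kernel decreases with distance, so $b_j\le e^th(w)/N$. Also $m\ge c$. For large $C_1$, Lemmas 2 and 1(a) give $\mathbb E\Gamma\le CN^3h(w)\le\varepsilon_0$. Markov's inequality applies again.

3. Suppose the level is critical. By (4) and Lemma 1(c),
$$\sum_j\mathbb E[b_j^2|v_j|^2]\le e^t\int_w^\infty e^{-N(u-w)}h(u)^2e^{2u}\,du\le\frac{Cde^tH(w)}N.$$
In the same way,
$$\sum_j\mathbb Eb_j^2\le\frac{Cde^te^{-2w_+}H(w)}{N^2},\qquad\sum_j\mathbb E[b_j|v_j|^2]\le CNe^{2w_+}H(w).$$
Lemma 2 now gives $\mathbb E\Gamma\le Cde^t/N\le\varepsilon^2/4$ for small $c_1$.

   For concentration, note that $|v_j|\le R/\sigma\le N^C$ whenever $b_j>0$. Hence $|\partial\Psi/\partial b_j|\le3N^{2C}$. Since $\int\lambda a_j\,dx=1/n$, moving one atom changes $\Gamma$ by at most $6N^{2C}/n$. The Efron–Stein inequality gives $\mathrm{Var}\,\Gamma\le N^{O(1)}/n$. As $n\ge N^N$, Chebyshev's inequality finishes this case.

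*Levels $\sigma>N$.* Take $b_j=a_j$ and $v_j=(x-y_j)/\sigma-f_0(x,\sigma)$. Then $\mathbb E[b_jv_j]=0$, $|v_j|\le2S/\sigma$, and $\mathrm{Err}(\sigma)=\int\lambda\Psi\,dx$.

We have $\mathbb E(\chi_D^2/D)^N=\prod_{0\le i<N}(1+2i/D)\le N^N$. By Cauchy–Schwarz, $K_\sigma\le(N/(2\pi\sigma^2))^{N/2}$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/N)^{N/2}$, and $\rho_j\le2\sqrt N$. Therefore $b_j\le(4\sqrt N/\sigma)^N$.

By Lemma 2, the expected contribution of the region $|x|\le S+\sigma R/N$ is at most

$$72S^2\Big(\frac{4\sqrt N}\sigma\Big)^N\Big(1+\frac{\sigma R}{NS}\Big)^N\le72S^22^{-N}.$$

Outside this region, use $\Psi\le\sum b_j|v_j|^2$ and the fact that centering lowers a second moment. The expected contribution is then at most $\mathbb E[|Z|^2;|Z|>R/N]\le\varepsilon_0$. Markov's inequality completes the proof of the claim.

**Comparison with the reference run.** At each level, let $f=\tilde f$ if $\mathrm{Err}(\sigma)\le\varepsilon^2$, and let $f=f^*$ otherwise. This field is $\varepsilon$-accurate for every cloud. For a fixed query,

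$$\mathbb P\big(f(x,\sigma)\ne f_0(x,\sigma)\big)\le\frac C{N^3}+\frac{C\ell^2}{\sqrt d}\min\Big\{1,\frac d{c_1\varepsilon^2N}\Big\}\le\frac{C\ell^2}{\sqrt d+\varepsilon^2N/\sqrt d}.$$

Run the sampler on $f_0$ and on $f$ with the same seed. The queries and output of the first run are independent of $\theta$ and of the atoms. If $c$ is small, a union bound over those queries shows that the two runs coincide with probability at least $0.99$.

The output of the first run lies within $\sqrt N/2$ of an atom with probability at most $n(\sqrt N/(2S))^N\le2^{-N}$. The target $\bar p$ gives this region mass $1-o(1)$. The error averaged over $\theta$ is therefore at least $0.99-o(1)$, and some value of $\theta$ attains this bound. ∎

### A.3 Proof of Theorem 3

Put $\kappa=\ell^{-2}$ and $L=\ell^5$. Since $W\le C$ and $\varepsilon\le\ell^{-7}$,

$$\ell^{11}\sqrt d\le M\le CN/\ell^3.$$

Steps 1 and 2 make at most $C\ell M$ evaluations, all at levels $|s|\le C_0$ for a constant $C_0$. Steps 3 and 4 make $O(\ell)$ more. This proves the bound on the number of evaluations.

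Define

$$F(s)=\sum_jp_jH(\theta_j-s),\qquad s_+=\max_j\theta_j+\Lambda/\sqrt d,\qquad s_-=F^{-1}(\delta).$$

Then $F'\le\sqrt d$, $F(s_+)\ge1-\delta$, and $s_+-W\le s_-\le s_+$. Let $\Omega=[s_-,C_0]\times\mathbb B$.

#### Coordinates around an atom

Describe a probe relative to atom $j$ by

$$u=u_j,\qquad \beta=\frac{Na_j}M=\frac{e^{t_j}h(u)}M,\qquad \omega=\frac{x-y_j}{|x-y_j|}.$$

Let $d\omega$ be the uniform probability measure on the sphere. We have $\lambda\,dx=p_je^{-t_j}\,dt_j\,d\omega$ and $s=\theta_j-u-t_j/N$. Changing variables gives the exact identity

$$\mu=p_j\,h(u)\,du\ \beta^{-2}d\beta\ d\omega\qquad\text{on }\mathbb R\times\mathbb R^N.\tag{5}$$

Put $s'=\theta_j-u=s+t_j/N$ and $G_j=\{\beta\ge1/L\}$. Then $\mu(G_j)=Lp_j$. On $G_j$ we have $e^{t_j}\ge M/(L\sqrt d)\ge1$.

**Lemma 3.** *There is a set $\mathcal X$ of probes, determined by the cloud, such that*

$$\mathbb E\Big[\mu(\mathcal X)+\sum_{i\ne j}\mu(G_i\cap G_j)\Big]=o(1)$$

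*and the following statements hold.*

- *A probe in $G_j\setminus\mathcal X$ lies in no other $G_i$, and it has $x\in\mathbb B$ and $0\le t_j\le2\ell$.*
- *A probe in $\Omega\setminus\mathcal X$ has $\sum_ia_i\ge\delta/2$. If it lies in no $G_j$, then $|\sigma f^*|\le C\kappa\tau$. If it lies in $G_j$, then*
$$\sigma f^*=(1+o(1))\frac{\tau\beta}{F(s')}\,\omega+O(\kappa\tau),$$
*where the factor $1+o(1)$ is a scalar.*

*Proof.* We collect exceptional sets, each of expected measure $o(1)$.

*Overlaps.* A fixed probe lies in $G_j$ with probability at most $p_jL\sqrt d/M$. By independence,

$$\mathbb E\sum_{i\ne j}\mu(G_i\cap G_j)\le L^2\sqrt d/M\le1/\ell.$$

Put all overlaps in $\mathcal X$.

*Atypical parts of $G_j$.* Add the parts of each $G_j$ where $\beta>\ell$ or $h(u)<1/N$. By (5) and Lemma 1(a), their total measure is at most $1/\ell+L\,\mathbb P(h(U)<1/N)=o(1)$. Also add all of $G_j$ when $|y_j|>S-2R$, which has expected total measure $o(1)$ by (3). On the rest of $G_j$, we have $x\in\mathbb B$ and $1\le e^{t_j}\le N^2$. Consequently,

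$$a_j=o(1),\qquad |x-y_j|=(1+o(1))\sqrt N,\qquad F(s')=F(s)+o(1).\tag{6}$$

*Boundary and distant atoms.* Add the probes of $\Omega$ with $|x|>S-R$, and those with

$$\sum_ja_j|x-y_j|\,\mathbf 1\{|x-y_j|>R\}>N^{-2}.$$

By (4), this sum has mean at most $CN/R$. Since $\mu(\Omega)\le CN$, both sets have expected measure $o(1)$.

*The remaining atoms.* Let $b_j=a_j\mathbf 1\{(s,x)\notin G_j,\ |x-y_j|\le R\}$. For $|x|\le S-R$, the vectors $b_j(x-y_j)$ are independent and centered. For a nonnegative function of $(s,x-y_j)$, the expectation of its $\mu$-integral over $\Omega$ is at most its integral under (5). Also

$$|x-y_j|^2=\rho_j^2\big(h(u)/(M\beta)\big)^{2/N}\le4N(L\beta)^{-2/N}.$$

Integrating over $0<\beta<1/L$ gives

$$\mathbb E\int_\Omega\sum_jb_j^2\,d\mu\le\frac{M^2}{N^2L},\qquad \mathbb E\int_\Omega\sum_jb_j^2|x-y_j|^2\,d\mu\le\frac{8\tau^2}L.$$

Since $L\kappa^2=\ell$, Chebyshev's inequality allows us to add to $\mathcal X$ the probes of $\Omega$ that violate either of

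$$\Big|\sum_jb_j(x-y_j)\Big|\le\kappa\tau,\qquad\Big|\sum_j(b_j-\mathbb Eb_j)\Big|\le\kappa.$$

It remains to compute $\sum_j\mathbb Eb_j$. A probe with $t_j<0$ is outside $G_j$. By (4), atoms of negative depth therefore contribute $F(s)+o(1)$. By (5), the contribution of atoms of nonnegative depth has $\mu$-integral at most

$$\frac MN\int h(u)\int_{h(u)/M}^{1/L}\frac{d\beta}\beta\,du\le\frac MN\Big(\log M-\int h\log h\Big)\le\frac C{\ell^2}.$$

Here the entropy of $h$ is bounded above because $\mathbb EU^2\le C$. This contribution exceeds $1/\ell$ only on a set of measure $C/\ell$, which we add to $\mathcal X$.

On $\Omega\setminus\mathcal X$ we now have $\sum_ia_i=F(s)+o(1)$, with $F(s)\ge\delta$. The claims follow from (1) and (6). ∎

#### Which probes fire

By Markov's inequality, with probability $1-o(1)$ the cloud is *good*, meaning that the quantity in brackets in Lemma 3 is $o(1)$.

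Let $\Phi_j=\{\beta\ge F(s')\}$, in the coordinates of atom $j$. Let $\nu$ be the measure (5) on the disjoint union of the sets $\Phi_j$. Under $\nu$, the pair $(j,s')$ has density

$$p_jh(\theta_j-s')/F(s').\tag{7}$$

The density of $s'$ alone is $F'/F$, which is at most $\sqrt d/\delta$ above $s_-$.

**Lemma 4.** *Fix a good cloud, an $\varepsilon$-accurate field, and an interval $I\subset[s_-,C_0]$ of length at most $3W$. After sets of measure $o(1)$ are removed from both, the set of firing probes in $I\times\mathbb B$ coincides with $\bigsqcup_j(\Phi_j\cap\{s'\in I\})$. On what remains, $0\le t_j\le2\ell$ and $\big|f/|f|-\omega\big|\le C\kappa$.*

*Proof.* Since $F(s')\ge\delta\ge1/L$ for $s'\in I$, each set $\Phi_j\cap\{s'\in I\}$ lies in $G_j$. Remove $\mathcal X$. The overlap bound in Lemma 3 makes its measure $o(1)$ even when counted with multiplicity.

Off $\mathcal X$ we have $0\le s'-s\le2\ell/N$ on $G_j$. So the points at which exactly one of $s,s'$ lies in $I$ have $\nu$-measure $O(\sqrt d\,\ell/N)$. Remove them.

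On $\Omega\setminus\mathcal X$ we have $\lambda\le2p_\sigma/\delta$. By accuracy, the probes there with $s\in I$ and $|\sigma(f-f^*)|>\kappa\tau$ have measure at most

$$\frac{CMW\varepsilon^2}{\kappa^2\tau^2}=\frac{C\varepsilon^2NW}{\kappa^2M}\le C\ell^{-7}.$$

Remove these too.

By Lemma 3, a remaining probe that lies in no $G_j$ does not fire. A remaining probe in $G_j$ fires exactly when $\beta\ge F(s')$, except possibly in a band $|\beta/F(s')-1|\le o(1)$. By (5), these bands have total measure $o(1)\log(1/\delta)$, and we remove them. The bound on the direction follows from Lemma 3 and $\beta\ge F(s')$. ∎

#### Steps 1 and 2

Fix a good cloud and an $\varepsilon$-accurate field. By Lemma 4, the mean number of firings in a block lying above $s_+$ is at most

$$q\big(-\log(1-\delta)+o(1)\big)\le q/4.$$

The interval $[s_-,s_+]$ is covered by two blocks and has $\nu$-measure at least $\log((1-\delta)/\delta)>4$. So some block meeting it has mean at least $q$. There are $O(\sqrt N)$ blocks. Poisson tail bounds show that, with probability $1-o(1)$, the selected block meets $[s_-,s_+]$.

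On this event $s_+\le s_0\le s_++2W$. Step 2 therefore covers the interval $I=[s_-,s_0]$, whose length is at most $3W$.

Consider an ideal Poisson process of intensity $\nu$. It has no point above level $s'$ with probability

$$\exp\Big(-\int_{s'}^\infty F'/F\Big)=F(s').$$

By (7), the pair $(j,s')$ of its top point has density $p_jh(\theta_j-s')$. Thus the top point has index $J\sim(p_j)$ and coordinate $u\sim h$, and its direction $\omega$ is uniform and independent of its other coordinates. Its level $s'$ lies in $I$ with probability at least $1-2\delta$.

By Lemma 4, the firing probes of Step 2 in $I\times\mathbb B$ and the ideal points with $s'\in I$ can be coupled to coincide with probability $1-o(1)$. Ordering them by $s$ or by $s'$ gives the same result unless two values of $s'$ are within $2\ell/N$. By (7), this has probability $O(\sqrt d\,\ell/N)$. Firings below $s_-$ do not matter once there is a firing in $I$.

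Except with probability $3\delta+o(1)$, the selected probe is therefore the ideal top point and satisfies

$$0\le t_J\le2\ell,\qquad |u|\le\Lambda/\sqrt d,\qquad |e_0-\omega|\le C\kappa.\tag{8}$$

#### Steps 3 and 4

Define an ideal descent that starts from the ideal top point. Write $z_k=x_k-y_J$, use $\omega_k=z_k/|z_k|$ in place of $e_k$, and output $y_J+\gamma g$. This output has law exactly $\bar p$. The joint law of $J$ and $(z_k,\sigma_k)_k$ depends neither on the positions of the atoms nor on $f$.

Split $g_i$ into its components $g_i^\parallel$ along $\omega_i$ and $g_i^\perp$ orthogonal to it. Let $\mathcal E_k$ be the event that the first two conditions in (8) hold and that

$$|g_i^\parallel|\le\sqrt\ell,\qquad\big||g_i^\perp|-\sqrt N\big|\le\sqrt\ell\qquad\text{for all }i<k.$$

Since $k_*\le2\ell$, these Gaussian conditions all hold with probability $1-o(1)$.

*Radii.* On $\mathcal E_{k+1}$, the triangle inequality gives

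$$\Big||z_{k+1}|-\sqrt{(|z_k|-\eta_k)^2+T_k}\Big|\le2\sqrt{T_k\ell/N}=o(T_k/\sqrt N).\tag{9}$$

We have $|z_0|=(1+o(1))\sqrt N$ and $\sum_{k<k_*}T_k\le2N/\ell$. By induction, $|z_k|=(1+o(1))\sqrt N$ and

$$\frac{T_k}{3\sqrt N}\le|z_k|-|z_{k+1}|\le\frac{2T_k}{\sqrt N}.\tag{10}$$

The recursion for $\hat R_k$ likewise gives $\hat R_k=\hat R_0+O(\sqrt N/\ell)\asymp\sqrt N$. The map $r\mapsto\sqrt{(r-\eta_k)^2+T_k}$ is $1$-Lipschitz, so summing (9) gives

$$\big||z_k|-\hat R_k\big|\le\big||z_0|-\hat R_0\big|+C\le C\sqrt{N/d}.$$

On $\mathcal E_k$ we conclude that

$$|\log\sigma_k|\le C,\qquad\Big|\log\frac{|z_k|}{\sigma_k\sqrt N}\Big|\le\frac C{\sqrt d}.\tag{11}$$

*Accuracy at the queried points.* Let $1\le k\le k_*$ and work on $\mathcal E_k$. Given the earlier steps and $g_{k-1}$, the map $\eta_{k-1}\mapsto|z_k|$ has derivative at most $-1/2$. So $\log|z_k|$ has conditional density at most $CN/T_k$. Given also $\eta_{k-1}$, the variable $\log\sigma_k$ has density at most $\sqrt d$. By rotation invariance, the direction of $z_k$ is uniform given $J$, $|z_k|$, $\sigma_k$ and $\mathcal E_k$.

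Recall that $K_\sigma(z)\,dz=h(u)\,d\log|z|\,d\omega$. By (11) and Lemma 1(b), the law of $(J,\log\sigma_k,z_k)$ restricted to $\mathcal E_k$ is dominated by

$$\frac{CN}{T_k}\,p_j\,\mathbf 1\{|s|\le C\}\,K_{e^s}(z)\,ds\,dz.$$

For every cloud and every $\varepsilon$-accurate field, it follows that

$$\mathbb E\big[|(f-f^*)(x_k,\sigma_k)|^2;\mathcal E_k\big]\le C\varepsilon^2N/T_k.\tag{12}$$

By (10), atom $J$ has depth at least $\ell^2/4$ at $x_k$. By (11) and Lemma 1(b), $a_J\ge ce^{\ell^2/4}/N$. Equation (1) gives

$$|\sigma_kf^*(x_k,\sigma_k)-z_k|\le\frac{2S}{a_J}\sum_{i\ne J}a_i.$$

Given $y_J$ and the ideal descent, the other atoms are still uniform, so the last sum has mean at most $1$. We now average over the cloud as well. Together with (12), this yields

$$\mathbb E\big[|\sigma_kf(x_k,\sigma_k)-z_k|;\mathcal E_k\big]\le C\varepsilon\sqrt{N/T_k}+N^{-10}.\tag{13}$$

*Coupling.* While the actual and ideal descents agree, give them the same $\eta_k$ and $\xi_k$, and couple their Gaussian steps maximally. The two Gaussians have covariance $(T_k/N)I$, and their means differ by $\eta_k|e_k-\omega_k|$. The descents therefore separate at step $k$ with conditional probability at most $\sqrt{T_k}\,|e_k-\omega_k|$.

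For $k=0$, this is at most $C\ell\kappa=o(1)$ by (8). For $k\ge1$, use

$$|e_k-\omega_k|\le2|\sigma_kf(x_k,\sigma_k)-z_k|/|z_k|.$$

By (13), the probability of separating at step $k$ on $\mathcal E_k$ is at most $C\varepsilon+N^{-9}$. These probabilities sum to $o(1)$.

Finally, the two outputs are Gaussians with covariance $\gamma^2I$ whose means differ by $|\sigma_{k_*}f(x_{k_*},\sigma_{k_*})-z_{k_*}|$. By (13) and $T_{k_*}>N/\ell$, coupling them adds failure probability at most $C\varepsilon\sqrt\ell+o(1)=o(1)$.

The caps on the two Poisson processes are exceeded with probability $o(1)$. For every cloud we have thus coupled the output with an exact sample from $\bar p$, and the failure probability averaged over the cloud is at most $3\delta+o(1)$. ∎

### A.4 Proof of Proposition 5

Write $x=(x_\parallel,x_\perp)\in\mathbb R^{N-k}\times\mathbb R^k$, and put

$$\sigma'^2=\frac{D\sigma^2+|x_\perp|^2}{D+k},$$

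with $\sigma'=\sigma$ when $D=\infty$. Given $x_\perp$, the perturbation kernel is the PFGM++ kernel in dimension $N-k$, with augmented dimension $D+k$ and level $\sigma'$.

Given an $(\varepsilon/2)$-accurate field $f'$ for that model, define

$$f(x,\sigma)=\big(\sigma'f'(x_\parallel,\sigma'),\ x_\perp\big)/\sigma.$$

The exact fields satisfy the same relation. Each coordinate of $Z$ has variance at most $3$, so $\mathbb E\sigma'^2\le3\sigma^2$, and $f$ is $\varepsilon$-accurate. One evaluation of $f$ costs one evaluation of $f'$, and projecting the output onto $\mathbb R^{N-k}$ does not increase total variation distance. Theorem 2, applied with parameters $N-k$, $D+k$ and $\varepsilon/2$, gives the bound. ∎
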